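# Generalized Inverses that Minimize Induced Norms: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dokmanić and Gribonval showed that the Moore–Penrose pseudoinverse minimizes every induced $\ell^p\to\ell^2$ norm, including norms that are NP-hard to evaluate. We determine how far this tractability extends, for real matrices and fixed exponents $p,q\in[1,\infty]$ that are rational or infinite. Assuming P ≠ NP, a right inverse $X$ of $A$ minimizing $\|X\|_{p\to q}$ has a fully polynomial approximation scheme if and only if $p=1$, $q=2$ or $q=\infty$. The same holds for $\|XA\|_{p\to q}$. The lower bounds apply to algorithms that output only the matrix, with no estimate of its norm.

For $q\le p$ we also determine when a constant factor is achievable. In particular, for $p\notin\{1,2,\infty\}$, finding the best linear substitute for $\ell^p$ minimization is NP-hard within every constant factor. So is finding a minimal projection onto a subspace of $\ell^p$.

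## 1 Introduction

A full-rank matrix $A\in\mathbb R^{m\times n}$ with $m<n$ has an affine space of generalized inverses, $\mathcal G(A)=\{X:AX=I\}$. Dokmanić and Gribonval [5] proposed choosing among them by minimizing a matrix norm. Induced norms give two problems:
$$
\mathrm{GINV}(p,q):\ \min_{X\in\mathcal G(A)}\|X\|_{p\to q},\qquad
\mathrm{PGINV}(p,q):\ \min_{X\in\mathcal G(A)}\|XA\|_{p\to q}.
$$

**Poor man's $\ell^p$ minimization.** The number $\|XA\|_{p\to p}$ is the worst ratio between $\|Xy\|_p$ and the least $\ell^p$ norm of a solution of $Ax=y$. Thus PGINV$(p,p)$ asks for the best linear replacement for $\ell^p$ minimization. The matrices $(XA)^\top$ are exactly the projections onto the row space of $A$, so this is also the classical minimal projection problem for the conjugate exponent.

**Minimizing without evaluating.** Three tractable families appear in [5]. For $p=1$ or $q=\infty$ the norm is explicit, and convex optimization applies. For $q=2$ the Moore–Penrose pseudoinverse (MPP) solves both problems. As [5, Remark 4.2] points out, this includes the NP-hard $\ell^\infty\to\ell^2$ norm. Hardness of a norm, or of the optimal value, therefore does not imply hardness of finding a minimizer.

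**Objectives.** The main group of questions left open in [5] concerns induced norms with $q\ne2$. Can some other efficiently computable inverse do for these norms what the MPP does for $q=2$? If not, can one come close?

### 1.1 Prior Art

Earlier lower bounds for induced norms concern their evaluation. NP-hardness results are due to Steinberg [17], Hendrickx and Olshevsky [10], and Barak et al. [2]. Bhaskara and Vijayaraghavan [3] proved inapproximability for $q\le p$ with $2\notin[q,p]$. Bhattiprolu et al. [4] treated further ranges, and Kulmburg [13] studied evaluation on subspaces. Some of these results cover $q=2$, where our problems are easy.

For $q\le2\le p$, Nesterov's semidefinite bound [15] is a tractable convex surrogate for the norm; see also [12]. Foucart [7] computes minimal projections in $\ell^1$ and $\ell^\infty$ by linear programming. The nonconvex problem of finding a sparsest generalized inverse is NP-hard [5, 18]. We know of no earlier hardness result for the convex search problems above.

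We borrow several devices: tensor amplification [3], a dominant block that forces sign vectors [10], secret sharing of variables as in zero-knowledge proofs [6], and averaging over symmetries [16]. The last construction in the appendix is modeled on Nelson's hypercontractive inequality [14].

### 1.2 Our Contributions and Paper Outline

We show that, unless P = NP, the three families of [5] are the only tractable ones. Our instances have two competing inverses, and satisfiability of a system of equations decides which is better. A simple statistic, usually a trace, reveals the winner from any nearly optimal inverse.

Section 2 collects the tools. Sections 3 and 4 treat $q\le p$. Section 5 transfers hardness from $p=\infty$ to $p<q$, which completes the dichotomy.

### 1.3 Summary of Results

The table applies to both GINV and PGINV.

| Exponents | Possible in polynomial time | Impossible unless P = NP | Proof |
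|---|---|---|---|
| $q=2$ | exact solution | | [5] |
| $p=1$ or $q=\infty$ | factor $1+\varepsilon$ | | Section 2.2 |
| $q<2\le p$ | a constant factor | some constant factor $>1$ | Theorem 4.1 |
| $2<q\le p$, $q<\infty$ | | every constant factor | Theorem 3.1 |
| $q\le p<2$, $p>1$ | | every constant factor | Theorem 3.1 |
| $1<p<q<\infty$, $q\ne2$ | | a fully polynomial scheme | Theorem 5.1 |

## 2 Definitions and Known Results

### 2.1 Notation

All scalars are real. Exponents are fixed, lie in $[1,\infty]$, and are rational or infinite. The conjugate of $p$ is $p'$. We write $[B;C]$ for vertical stacking and $|\cdot|$ for the Euclidean norm. On a finite probability space, norms, inner products and adjoints $B^*$ refer to the probability measure. A direct sum of $L^q$ spaces carries the $\ell^q$ sum of their norms.

A *$\rho$-approximation* takes a rational $A$ and returns a rational $X\in\mathcal G(A)$ whose objective is at most $\rho$ times the minimum. A *fully polynomial approximation scheme* (FPTAS) achieves $\rho=1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

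### 2.2 Known Results

For $q=2$ the MPP is optimal [5, Corollary 4.2]. For $p=1$ or $q=\infty$ the objective is a largest column or row norm, so the ellipsoid method [8] gives an FPTAS. For $q\le2\le p$ there is an efficiently computable convex function within an absolute constant factor of $\|\cdot\|_{p\to q}$ [15, 17]. Minimizing it gives a constant-factor approximation.

Our source of hardness is the following.

**Theorem 2.1 (Håstad [9]).** *Fix $0<\varepsilon_0<1/6$. Given $M$ equations $x_ix_jx_k=b$, each in three distinct $\pm1$ variables and with $b=\pm1$, it is NP-hard to distinguish two cases:*

- *YES: some assignment satisfies at least $(1-\varepsilon_0)M$ equations.*
- *NO: every assignment satisfies at most $2M/3$ equations.*

We also use two standard inequalities (see [1]):
$$
\tfrac12\big(\|u+v\|_p^2+\|u-v\|_p^2\big)\ge\|u\|_p^2+(p-1)\|v\|_p^2\qquad(1<p\le2),\tag{1}
$$
$$
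\big(\tfrac12|a+b|^q+\tfrac12|a-b|^q\big)^{2/q}\le a^2+(q-1)b^2\qquad(q\ge2).\tag{2}
$$

### 2.3 From Regression to Generalized Inverses

Given matrices $C\ne0$ and $N$, the problem REG$(p,q)$ asks for $W$ minimizing
$$
\phi(W)=\big\|[\,C-NW;\ W\,]\big\|_{p\to q}.
$$
The *size* of an instance is the largest of its bit length, the magnitudes of its entries, and $1/\max|C_{ij}|$. We write poly for a polynomial in the size.

Since $C=[I,N][C-NW;W]$, the minimum lies between $1/\mathrm{poly}$ and poly. Perturbing the entries by $\delta$ therefore changes every value $\phi(W)$ by a factor $1\pm\delta\,\mathrm{poly}$. Consequently we may use efficiently computable real entries. We may also use weighted spaces with weights between $1/\mathrm{poly}$ and poly, since diagonal scalings absorb the weights.

**Lemma 2.1.** *A $\rho$-approximation for GINV$(p,q)$ gives a $(1+\varepsilon)\rho$-approximation for REG$(p,q)$, with overhead polynomial in the size and $1/\varepsilon$. If $p\ne q$, so does a $\rho$-approximation for PGINV$(p,q)$.*

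*Proof.* Consider the following matrix and its general right inverse:
$$
A=\frac1\delta\begin{bmatrix}I&N&-C/\delta\\0&0&I\end{bmatrix},\qquad
X=\begin{bmatrix}\delta I-NW'&C-NW\\W'&W\\0&\delta I\end{bmatrix}.
$$
We always have $\|X\|_{p\to q}\ge\phi(W)$. For $W'=0$ we have $\|X\|_{p\to q}\le\phi(W)+\delta\,\mathrm{poly}$. Taking $\delta=\varepsilon/\mathrm{poly}$ proves the first claim. Let $X_0$ be the inverse with $W=0$ and $W'=0$.

For the second claim, put $S_i=\sigma_i(I\otimes\mathbf 1_{R_i}^\top)$ and $A'=[AS_1,S_2]$. The map $S_i$ sends the $\ell^p$ and $\ell^q$ unit balls onto balls of radii
$$
a_i=\sigma_iR_i^{1-1/p},\qquad b_i=\sigma_iR_i^{1-1/q},
$$
and its MPP satisfies $\|S_i^\dagger\|_{q\to q}=1/b_i$. We have $(a_1/a_2)(b_2/b_1)=(R_1/R_2)^{1/q-1/p}$. As $p\ne q$, parameters polynomial in $1/\delta'$ achieve both $a_1\le\delta'a_2$ and $b_2\le\delta'b_1$.

If $X\in\mathcal G(A)$, then $X'=[S_1^\dagger X;0]$ belongs to $\mathcal G(A')$, and
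$$
\|X'A'\|_{p\to q}\le\frac{a_2}{b_1}\big(1+\delta'\|A\|_{p\to p}\big)\|X\|_{p\to q}.
$$
Conversely, let $X'=[X_1;X_2]\in\mathcal G(A')$. Then $\|X'A'\|_{p\to q}\ge\|X'S_2\|_{p\to q}=a_2\|X'\|_{p\to q}$. The matrix $X=S_1X_1+X_0S_2X_2$ belongs to $\mathcal G(A)$, and
$$
\|X\|_{p\to q}\le\frac{b_1}{a_2}\big(1+\delta'\|X_0\|_{q\to q}\big)\|X'A'\|_{p\to q}.
$$
An inverse-polynomial $\delta'$ finishes the proof. ∎

## 3 Norms with No Constant-Factor Approximation

**Theorem 3.1.** *Suppose that $2<q\le p$ with $q<\infty$, or that $q\le p<2$ with $p>1$. Then neither GINV$(p,q)$ nor PGINV$(p,q)$ has a polynomial-time approximation*

1. *within any constant factor, unless P = NP;*
2. *within $2^{(\log n)^{1-\delta}}$ for any fixed $0<\delta<1$, unless NP has deterministic quasi-polynomial algorithms. Here $n$ is the number of columns of $A$.*

It is also hard to recognize matrices that have an almost perfect linear decoder.

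**Theorem 3.2.** *Let $1<p<\infty$, $p\ne2$ and $0<\varepsilon<1/2$. It is NP-hard to distinguish matrices for which $\min_{X\in\mathcal G(A)}\|XA\|_{p\to p}$ is at most $1+\varepsilon$ from those for which it is at least $1/\varepsilon$.*

### 3.1 An Isometry That Encodes Equations

Start from an instance of Theorem 2.1 in which every variable occurs. Introduce a variable $h$, three variables $u_i^1,u_i^2,u_i^3$ for each $x_i$, and three variables $w_T^1,w_T^2,w_T^3$ for each triple $T=\{i,j,k\}$ that occurs. Replace the equation $x_ix_jx_k=b$ by four quadruples:
$$
(u_i^l,u_j^l,u_k^l,w_T^l)\quad(l=1,2,3),\qquad(w_T^1,w_T^2,w_T^3,b\,h).
$$
Call a sign vector in $\mathbb R^4$ *even* if its entries have product $1$, and *odd* otherwise. If an assignment makes these four quadruples even, then $x_i=hu_i^1u_i^2u_i^3$ satisfies the equation.

Conversely, given $x$, choose $h,u_i^1,u_i^2$ independently and uniformly, and set
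$$
u_i^3=x_ihu_i^1u_i^2,\qquad w_T^l=\prod_{i\in T}u_i^l.\tag{3}
$$
All quadruples of equations satisfied by $x$ are then even. Up to sign, distinct variables are distinct monomials in the free bits. The resulting random sign vector $y$ therefore satisfies $\mathbb E\,yy^\top=I$.

Let $\Omega'$ be the set of $16M$ positions in quadruples, with the uniform measure. Let $\Omega$ be the set of new variables, each weighted by its share of those positions. For $f\in\mathbb R^\Omega$ and a quadruple $Q$, let $f_Q\in\mathbb R^4$ list the values of $f$, including the sign $b$ where present. Define $V:\mathbb R^\Omega\to\mathbb R^{\Omega'}$ by
$$
(Vf)_Q=Hf_Q,\qquad H=\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix}^{\otimes2}.
$$
The orthogonal matrix $H$ sends even sign vectors to the vectors $\pm2e_j$, and odd sign vectors to sign vectors. Give $\mathbb R^4$ the uniform measure. Then $\|f\|_r^r$ is the average of $\|f_Q\|_r^r$, and in particular $V^*V=I$.

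Fix $2<r<\infty$ and put $K=4^{1/2-1/r}$. For $v\in\mathbb R^4$,
$$
\|Hv\|_r\le K\|Hv\|_2=K\|v\|_2\le K\|v\|_r.\tag{4}
$$
Equality throughout holds exactly for multiples of even sign vectors. By (4) and the symmetry of $H$, both $H$ and $V$ have norm at most $K$ on $L^r$ and on $L^{r'}$.

**Lemma 3.1.** *There is $\theta=\theta(r)<1$ such that $\|V\|_{r\to r}\le\theta K$ in the NO case.*

*Proof.* Fix $f$. For an equation $e$, let $a_e$ and $b_e$ be the averages of $\|f_Q\|_r^r$ and $\|Hf_Q\|_r^r$ over its four quadruples. Call $e$ *good* if its 13 variables have magnitudes strictly between $|f(h)|/2$ and $2|f(h)|$, and their signs make all four quadruples even. Call it *bad* otherwise.

By (4), $b_e\le K^ra_e$. The last quadruple meets each of the others, so equality with $a_e>0$ forces $e$ to be good. Bad configurations form a closed cone in $\mathbb R^{13}$. By compactness, they satisfy $b_e\le(1-c)K^ra_e$ for some $c=c(r)>0$.

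At most $2M/3$ equations are good. Good equations have $a_e\le2^r|f(h)|^r$, and all equations have $a_e\ge|f(h)|^r/16$. Hence $\sum_{\rm good}a_e\le2^{r+5}\sum_{\rm bad}a_e$, and we can take $\theta^r=1-c/(1+2^{r+5})$. ∎

Choose a rational $\vartheta>1$ with $\vartheta^3\le\min(1/\theta,K^2)$, and then $\varepsilon_0$ with $(1+\varepsilon_0)^2\le\vartheta$. For an integer $k\ge1$ set
$$
U=(V\otimes H)^{\otimes k},\qquad G=K^{2k},\qquad g=\vartheta^k.
$$
We use product measures, so $U^*U=I$. Also $G\ge g^3$. Let $\mu$ be the measure on the domain of $U$, and define $\operatorname{tr}_\mu Y=\sum_\omega\mu(\omega)Y_{\omega\omega}$. This trace is unchanged by taking adjoints, and it equals $\mathbb E\langle y,Yy\rangle$ whenever $\mathbb E\,yy^\top=I$.

**Lemma 3.2.** *Let $Z$ be any matrix with the same domain and codomain as $U$.*

1. *In both cases, $\|U^*\|_{r\to r}\le G$ and $\|UU^*\|_{r\to r}\le G$.*
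2. *In the NO case, $\|U\|_{r\to r}\le G/g^3$.*
3. *In both cases, $\|Z\|_{r'\to r'}\ge G\,|\operatorname{tr}_\mu U^*Z|$.*
4. *In the YES case, $\|Z\|_{\infty\to r}\ge Gg^{-1/2}|\operatorname{tr}_\mu U^*Z|$.*

*Proof.* By Fubini's theorem, $r\to r$ norms are submultiplicative under tensor products. Together with $HH^*=I$ and Lemma 3.1, this gives parts 1 and 2.

For a coordinate vector $e_\omega$ we have $\|Ue_\omega\|_r=\|e_\omega\|_r/G$, since each of $V$ and $H$ divides the norm of a coordinate vector by $K$. Therefore
$$
|\langle Ue_\omega,Ze_\omega\rangle|\le G^{-1}\|Z\|_{r'\to r'}\|e_\omega\|_r\|e_\omega\|_{r'}=G^{-1}\|Z\|_{r'\to r'}\,\mu(\omega).
$$
Summing over $\omega$ proves part 3.

In the YES case, every realization of (3) satisfies
$$
\|Vy\|_{r'}^{r'}\le(1-\varepsilon_0)K^{-r'}+\varepsilon_0\le(1+\varepsilon_0)K^{-r'},
$$
because $K^{r'}\le2$. A uniform even sign vector $y_0$ has identity covariance and $\|Hy_0\|_{r'}=1/K$. Let $\tilde y$ be the tensor product of $k$ independent copies of $y\otimes y_0$. Then $\mathbb E\,\tilde y\tilde y^\top=I$ and $\|U\tilde y\|_{r'}\le\sqrt g/G$. Part 4 follows by applying Hölder's inequality to $\operatorname{tr}_\mu U^*Z=\mathbb E\langle U\tilde y,Z\tilde y\rangle$. ∎

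### 3.2 Poor Man's $\ell^p$ Minimization

*Proof of Theorem 3.1 for PGINV$(p,p)$.* First let $p=r>2$, and work in the weighted spaces above. Put $A=[I,U/\tau]$. Its right inverses are $X=[I-UW;\tau W]$, and
$$
XA=\begin{bmatrix}I-UW&U(I-WU)/\tau\\ \tau W&WU\end{bmatrix}.
$$
Let $s=\operatorname{tr}_\mu WU$. Apply part 3 of Lemma 3.2 to $W^*$, and part 4 to $U(I-WU)$. This gives
$$
\|XA\|_{r\to r}\ge\tau G|s|\quad\text{in both cases},\qquad
\|XA\|_{r\to r}\ge\frac{G|1-s|}{\tau\sqrt g}\quad\text{in the YES case}.\tag{5}
$$
Take $\tau=1/g$, and let $X$ be optimal within a factor $\rho$.

- In the NO case, $W=0$ has cost at most $1+G/g^2\le2G/g^2$. Hence $|s|\le2\rho/g$.
- In the YES case, $W=U^*$ has cost at most $1+\|UU^*\|_{r\to r}+\tau\|U^*\|_{r\to r}\le3G$. Hence $|1-s|\le3\rho/\sqrt g$.

If $\rho<\sqrt g/6$, comparing $s$ with $1/2$ decides the instance.

To remove the weights, take a rational diagonal $D$ whose entries are between one and two times the $p$th roots of the weights. The right inverses of $AD^{-1}$ are the matrices $DX$. The unweighted norm of $DXAD^{-1}$ is within a factor $2$ of the weighted norm of $XA$, so we lose at most a factor $4$ in $\rho$.

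For $p=r'<2$, let the rows of $A'$ be a rational basis of $\ker(AD^{-1})$. The projections $X'A'$ are exactly the matrices $(I-P)^\top$ with $P=DXAD^{-1}$, and $X$ is recovered from $P$ by linear algebra. Since $P$ and $I-P$ are nonzero projections, their norms differ by a factor of at most $2$. We thus lose at most another factor $4$.

The instances have size $M^{O(k)}$, and the excluded factor is $2^{\Omega(k)}$. A large constant $k$ proves part 1. For part 2 take $k=\lceil(\log M)^{1/\delta}\rceil$. The size is then quasi-polynomial, and $(\log n)^{1-\delta}=O(k^{1-\delta^2})=o(k)$. ∎

*Proof of Theorem 3.2.* Use the same matrices with a rational $\tau\in[G/g^2,2G/g^2]$. In the NO case take $W=0$. Both $P$ and $I-P$ are then a coordinate projection plus a block of norm at most $2/g$. In the YES case, (5) gives $\|P\|_{r\to r}\ge g/8$ and $\|I-P\|_{r\to r}\ge g/8-1$ for every $W$. Take $k$ to be a large constant. ∎

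### 3.3 The Remaining Cases

*End of the proof of Theorem 3.1.* By Lemma 2.1 it suffices to treat REG$(p,q)$. If $q>2$, put $r=q$ and $B=U$. If $p<2$, put $r=p'$ and $B=U^*$. Let $\tau=G/g$. The instance $C=B$, $N=B/\tau$, with unknown $W=\tau Z$, has objective
$$
\big\|[\,B(I-Z);\ \tau Z\,]\big\|_{p\to q}.
$$
Since $q\le p$ and the measures are probabilities, $Z=I$ has cost $\tau$. In the NO case, $Z=0$ has cost at most $G/g^3$.

Define $s=\operatorname{tr}_\mu Z$ if $q>2$, and $s=\operatorname{tr}_\mu U^*ZU$ if $p<2$. We claim that
$$
\|Z\|_{p\to q}\ge\sqrt{2/\pi}\,|s|.\tag{6}
$$
For $q>2$, average $\langle y,Zy\rangle$ over all sign vectors. For $p<2$, let $\xi$ have independent standard Gaussian entries. Every entry of $U\xi$ has variance $1$, and every entry of $ZU\xi$ is a centered Gaussian. Applying Cauchy–Schwarz to each entry gives
$$
|s|=|\mathbb E\langle U\xi,ZU\xi\rangle|\le\sqrt{\pi/2}\;\mathbb E\|ZU\xi\|_1\le\sqrt{\pi/2}\,\|Z\|_{2\to1}\le\sqrt{\pi/2}\,\|Z\|_{p\to q}.
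$$

In the YES case, apply part 4 of Lemma 3.2 to $U(I-Z)$ or to $(I-Z^*)U$, respectively. This yields
$$
\|B(I-Z)\|_{p\to q}\ge Gg^{-1/2}|1-s|.\tag{7}
$$
By (6) and (7), a solution within a factor $\sqrt g/4$ has $|s|<1/3$ in the NO case and $|1-s|<1/3$ in the YES case. Choose $k$ as before. ∎

## 4 Norms with a Constant Approximation Threshold

**Theorem 4.1.** *Let $q<2\le p$. Both GINV$(p,q)$ and PGINV$(p,q)$ have polynomial-time constant-factor approximations. There is $\rho(p,q)>1$ such that approximating either of them, or REG$(p,q)$, within $\rho(p,q)$ is NP-hard.*

Define $V_-$ like $V$, with $H_-=H\operatorname{diag}(-1,1,1,1)$ in place of $H$. Then $\|V_-\|_{q\to q}\le2$. For a sign vector $v$, the value $\|H_-v\|_q^q$ is $1$ if $v$ is even and $2^{q-2}$ if it is odd.

Let $\beta=\max_y\|V_-y\|_q^q\le1$, where $y$ ranges over sign vectors. In the NO case at least $1/12$ of the quadruples are odd for every $y$, so
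$$
\beta\le\beta_0:=1-(1-2^{q-2})/12.
$$
Put $\tau^q=(1+\beta_0)/2$ and
$$
\Phi(Y)=\max_y\Big(\|V_-Yy\|_q^q+\tau^q\|(I-Y)y\|_q^q\Big).
$$
Then $\Phi(tI)=\chi_\beta(t):=\beta|t|^q+\tau^q|1-t|^q$. Let $m_\beta=\min_t\chi_\beta(t)$, which is attained in $[0,1]$. Let $t_*$ be the unique minimizer of $\chi_1$.

**Lemma 4.1.** *There are constants $\varepsilon_0,\delta>0$, depending only on $q$, with the following property. If $\Phi(Y)\le m_\beta+\varepsilon_0$ and $d$ is the diagonal of $Y$, then $\|d-t_*\mathbf 1\|_q^q$ is at most $2\delta$ in the YES case and at least $3\delta$ in the NO case.*

*Proof of the lemma.* Multiplying $v$ entrywise by an even sign vector permutes the entries of $H_-v$, up to sign. Let $\Gamma$ be the random diagonal matrix given by (3) with all $x_i=1$. Its entries have product $1$ on the variables of each quadruple, so $\Phi(\Gamma Y\Gamma)=\Phi(Y)$. Since $\mathbb E\,\Gamma Y\Gamma=\operatorname{diag}d$, convexity lets us assume that $Y=\operatorname{diag}d$.

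*The NO case.* The point $t_*$ does not minimize $\chi_\beta$ for any $\beta\in[0,\beta_0]$. For $q>1$, this is because $0<t_*<1$ and $\chi_\beta'(t_*)\ne0$. For $q=1$, it is because $t_*=0$ and $\chi_\beta(1)<\chi_\beta(0)$. Hence
$$
\Delta=\min_{0\le\beta\le\beta_0}\big(\chi_\beta(t_*)-m_\beta\big)>0.
$$
The function $d\mapsto\Phi(\operatorname{diag}d)^{1/q}$ is $3$-Lipschitz in $L^q$. Choose $\delta$ so that $\|d-t_*\mathbf 1\|_q^q<3\delta$ implies $\Phi(Y)\ge m_\beta+\Delta/2$. Any $\varepsilon_0<\Delta/2$ then works.

*The YES case.* Take $y$ with at most an $\varepsilon_0$ fraction of odd quadruples. If $v\in\mathbb R^4$ lists the values of $d$ on an even quadruple, that quadruple contributes
$$
\psi(v)=\|H_-v\|_q^q+\tau^q\|\mathbf 1-v\|_q^q.
$$
Let $\bar v$ be the mean of $v$. Since $H_-\mathbf 1$ is a sign vector, $\|H_-v\|_q\ge|\langle H_-\mathbf 1,H_-v\rangle|=|\bar v|$. Thus $\psi(v)\ge\chi_1(\bar v)\ge m_1$. Equality forces $v=t_*\mathbf 1$, by strict convexity if $q>1$, and through $H_-v=0$ if $q=1$.

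By compactness and the growth of $\psi$, there is $0<c\le\tau^q/2$ such that
$$
\psi(v)\ge m_1+c\big(\|v-t_*\mathbf 1\|_q^q-\delta\big)\qquad\text{for all }v.
$$
An odd quadruple contributes at least $\tau^q\|\mathbf 1-v\|_q^q\ge c\|v-t_*\mathbf 1\|_q^q-1$. Averaging, and using $m_\beta\le m_1\le1$, gives
$$
m_1+\varepsilon_0\ge\Phi(Y)\ge m_1+c\big(\|d-t_*\mathbf 1\|_q^q-\delta\big)-2\varepsilon_0.
$$
It suffices to take $\varepsilon_0\le c\delta/3$. ∎

*Proof of the theorem.* The algorithm was described in Section 2.2. For hardness, consider the REG instance with unknown $W=\tau(I-Y)$ and objective
$$
\phi=\big\|[\,\lambda I;\ V_-Y;\ \tau(I-Y)\,]\big\|_{p\to q}.
$$
Testing on sign vectors gives $\phi^q\ge\lambda^q+\Phi(Y)$. We claim that, for a large constant $\lambda$, every $Y=tI$ with $t\in[0,1]$ satisfies
$$
\phi^q\le\lambda^q+\chi_\beta(t)+\varepsilon_0/2.
$$

Let $\|f\|_p\le1$, so that $\|f\|_2\le1$. Then $\|f\|_q^q\le\|f\|_1^{2-q}$ by Hölder's inequality, and $\|f-\operatorname{sign}f\|_2^2\le2-2\|f\|_1$, with $\operatorname{sign}0=1$. So if $\|f\|_q^q\ge1-\delta'$ for a small enough constant $\delta'$, then $f$ is close enough to a sign vector to satisfy the claimed bound. Otherwise its contribution is at most $\lambda^q(1-\delta')+2$, which is at most $\lambda^q$ once $\lambda^q\ge2/\delta'$.

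Thus any $Y$ that minimizes $\phi^q$ within $\varepsilon_0/2$ satisfies the hypothesis of Lemma 4.1, and its diagonal decides the instance. The minimum is bounded by a constant, so some constant factor greater than $1$ guarantees this accuracy. Lemma 2.1 completes the proof. ∎

## 5 Hypercontractive Norms and the Dichotomy

**Theorem 5.1.** *Assume P ≠ NP, and fix $p,q\in[1,\infty]$, rational or infinite. The following are equivalent:*

1. *GINV$(p,q)$ has an FPTAS.*
2. *PGINV$(p,q)$ has an FPTAS.*
3. *$p=1$, $q=2$ or $q=\infty$.*

Only the range $1<p<q<\infty$ with $q\ne2$ remains. These norms tend to favor sparse inputs, whereas our reductions need sign vectors. The next proposition, proved in Appendix A, supplies an operator whose nearly maximizing inputs encode the vertices of a cube, almost linearly.

**Proposition 5.1.** *Let $1<p<q<\infty$ and $q\ne2$. Given $n\ge2$ and $0<\varepsilon<1/2$, one can construct matrices $F,J,L$ on weighted spaces and a number $0<\eta\le1$, with $JL=I_n$ and $\Lambda:=\|F\|_{p\to q}\in[1,2]$, such that:*

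- **(G1)** *If $\|x\|_p=1$ and $\|Fx\|_q^q+\eta^q\|Jx\|_\infty^q\ge\Lambda^q$, then $\|Jx\|_\infty\le1+\varepsilon$.*
- **(G2)** *For each $y\in\{\pm1\}^n$ there are unit vectors $x_\pm$ and a vector $y'$ with*
$$
\|Fx_\pm\|_q^q\ge\Lambda^q-\varepsilon\eta^q,\qquad\|y'-y\|_\infty\le\varepsilon,\qquad\big\|\tfrac12(x_+-x_-)-Ly'\big\|_p\le\varepsilon\eta.
$$

*The running time, the entries, the weights, the reciprocal weights and $1/\eta$ are bounded by a polynomial in $n/\varepsilon$.*

*Proof of Theorem 5.1.* By Sections 3.3 and 4, REG$(\infty,q)$ has no FPTAS. By Lemma 2.1, it suffices to derive one from an FPTAS for REG$(p,q)$.

Take an instance $(C,N)$ of REG$(\infty,q)$, where $C$ has $n$ columns. Scale $C$ so that the minimum $m_0$ lies in $[1/\mathrm{poly},1]$, and let $W_0$ attain it. Form the REG$(p,q)$ instance with unknown $\eta\tilde W$ and objective
$$
\tilde\phi=\big\|[\,F;\ \eta\tilde X\,]\big\|_{p\to q},\qquad\tilde X=[\,CJ-N\tilde W;\ \tilde W\,].
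$$
For $\tilde W=W_0J$ we have $\|\tilde Xx\|_q\le m_0\|Jx\|_\infty$, so (G1) gives $\tilde\phi^q\le\Lambda^q+\eta^q(1+\varepsilon)^qm_0^q$. An FPTAS therefore finds, in polynomial time, a matrix $\tilde W$ with
$$
\tilde\phi^q\le\Lambda^q+\eta^q\big((1+\varepsilon)^qm_0^q+\varepsilon\big).
$$
For this solution $\eta\|\tilde X\|_{p\to q}\le5$.

Return $W=\tilde WL$, and let $X=\tilde XL=[C-NW;W]$. Choose a sign vector $y$ attaining $\|X\|_{\infty\to q}$. By (G2), $\|\tilde Xx_\pm\|_q^q\le(1+\varepsilon)^qm_0^q+2\varepsilon$. Hence
$$
(1-\varepsilon)\|X\|_{\infty\to q}\le\|\tilde XLy'\|_q\le(1+\varepsilon)m_0+(2\varepsilon)^{1/q}+5\varepsilon.
$$
Since $m_0\ge1/\mathrm{poly}$, this gives an FPTAS. ∎

## 6 Conclusion

Among real induced norms, and unless P = NP, no efficiently computable inverse extends the optimality of the MPP beyond the three families identified in [5]. For poor man's $\ell^p$ minimization with $p\notin\{1,2,\infty\}$, even a constant-factor substitute is out of reach in the worst case.

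For $p<q$ we have excluded only an FPTAS, and the best approximation factors there remain open. We have not treated complex matrices or quasi-norms.

## Appendix A: Proof of Proposition 5.1

Put $\kappa=(\varepsilon/n)^c$ for a large constant $c=c(p,q)$. In this appendix $O(\cdot)$ hides factors polynomial in $n$ and independent of $\kappa$, and $o(1)$ means $O(\kappa^\sigma)$ for some constant $\sigma>0$. Every $o(1)$ term is therefore at most $\varepsilon$ when $c$ is large.

### A.1 A Sufficient Condition

Each construction below has $\Lambda\ge1$. It comes with a linear functional $a(x)$, a linear map $Z$ of norm $O(1)$, an exponent $e$, and a function $\Psi$ on the range of $Z$. We will verify the following, where $x$ is any unit vector with $a(x)\ge0$.

- **(a)** $\|Fx\|_q^2\le1-|Zx|^e/\mathrm{poly}(n)+O(\kappa^e)$.
- **(b)** If $Zx=O(\kappa)$ and $\|Fx\|_q^2\ge1-\kappa^e$, then $\|Fx\|_q^2\le1+\kappa^e\Psi(Zx/\kappa)+o(\kappa^e)$.
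- **(c)** $\Lambda^2\ge1+\kappa^e\max\Psi-o(\kappa^e)$.
- **(d)** If $\Psi(\zeta)\ge\max\Psi-o(1)$, then $|\zeta_i|=1+o(1)$ for $i\le n$.

Let $Jx$ consist of the first $n$ coordinates of $Zx/\kappa$. Let $\eta=\kappa^\alpha$, where $\alpha>\max(1,e/q)$.

**Lemma A.1.** *Under (a)–(d), $\Lambda\le2$. Every $x$ satisfying the hypothesis of (G1) has $Zx=O(\kappa)$ and $|(Jx)_i|=1+o(1)$ for all $i$. In particular (G1) holds, and these estimates apply to every unit maximizer of $\|Fx\|_q$.*

*Proof.* Property (a) gives $\Lambda\le2$. Replacing $x$ by $-x$ if necessary, assume $a(x)\ge0$. Put $\zeta=Zx/\kappa$. Since $\zeta=O(1/\kappa)$, the choice of $\alpha$ gives $\eta^q|\zeta|^q=o(\kappa^e)(1+|\zeta|^e)$. Also $\Lambda^2-u^2\le4(\Lambda^q-u^q)$ for $0\le u\le\Lambda$. Therefore
$$
\|Fx\|_q^2\ge\Lambda^2-o(\kappa^e)(1+|\zeta|^e).
$$
Comparing with (a) shows that $\zeta=O(1)$. Then (b) and (c) give $\Psi(\zeta)\ge\max\Psi-o(1)$, and (d) applies. ∎

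### A.2 Both Exponents on the Same Side of 2

**The case $p<q<2$.** The input space is $L^p$ on $2n$ equally weighted points. Write $x_{i,\pm}=a+w_i\pm z_i$ with $\sum w_i=0$. Set
$$
Zx=(z,w),\qquad Fx=(a,\lambda z)\in\ell^q,\qquad\lambda^q=\tfrac{p-1}{n}\kappa^{2-q},\qquad e=2.
$$
Inequality (1), applied to $(x\pm\mathbf 1)/2$, gives
$$
a^q\le a\le\Big(\frac{1+a}2\Big)^2\le1-\frac{p-1}4\|x-\mathbf 1\|_p^2.
$$
As $Z\mathbf 1=0$, we obtain $\|Fx\|_q^q\le1-|Zx|^2/\mathrm{poly}(n)+O(\kappa^{2-q}|z|^q)$. Young's inequality gives the bound in (a) for $\|Fx\|_q^q$. That bound implies $\|Fx\|_q^2\le\|Fx\|_q^q+O(\kappa^2)$, so (a) follows.

For $Zx=O(\kappa)$, Taylor expansion gives
$$
1=a^2+\tfrac{p-1}n|Zx|^2+O(\kappa^3),\qquad\|Fx\|_q^2=a^2+\tfrac2q\lambda^q\sum_i|z_i|^q+O(\kappa^3).
$$
These equalities prove (b) and (c) with
$$
\Psi(\zeta,\omega)=\tfrac{p-1}n\Big(\sum_i\big(\tfrac2q|\zeta_i|^q-\zeta_i^2\big)-|\omega|^2\Big).
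$$

**The case $2<p<q$.** The input is $x=(a,z)\in\ell^p$ with $z\in\mathbb R^n$. The output space is $L^q$ on $2n$ equally weighted points. Set
$$
Zx=z,\qquad(Fx)_{i,\pm}=a\pm\lambda z_i,\qquad\lambda^2=\tfrac n{q-1}\kappa^{p-2},\qquad e=p.
$$
By (2), $\|Fx\|_q^2\le a^2+n\kappa^{p-2}|z|^2$. Since $a^2\le1-\frac2p\|z\|_p^p$, Young's inequality gives (a). For $z=O(\kappa)$,
$$
\|Fx\|_q^2=1-\tfrac2p\|z\|_p^p+\kappa^{p-2}|z|^2+O(\kappa^{2p}).
$$
This proves (b) and (c) with $\Psi(\zeta)=\sum_i(\zeta_i^2-\frac2p|\zeta_i|^p)$.

**Completing both cases.** Each summand of $\Psi$ is maximized exactly at $\pm1$, nondegenerately, so (d) holds. Take $\eta=\kappa^2$. Let $Ly$ have $z=\kappa y$ and all other components zero.

Changing the signs of the $z_i$ preserves both $\|x\|_p$ and $\|Fx\|_q$. Starting from a maximizer, we therefore obtain maximizers $x_\pm$ whose $z$ components have signs $\pm y$. Then $(x_+-x_-)/2=Ly'$ with $y'=Jx_+$, and Lemma A.1 gives (G2).

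### A.3 The Case $p\le2<q$

Put $r=p'\ge2$ and $d=n+\binom n2$. Index $z\in\mathbb R^d$ by the singletons $i$ followed by the pairs $i<j$, and set
$$
P(z)=\sum_{i<j}z_iz_jz_{ij}.
$$

**A finite substitute for a Gaussian.** For every fixed $t$ there is an explicit random vector $\xi\in\mathbb R^d$, with bounded entries and a uniform sample space of size polynomial in $d$, whose moments up to order $t$ are those of a standard Gaussian vector.

Indeed, the vector of the first $t$ scalar Gaussian moments is integral. It lies in the interior of the convex hull of the moment curve, because no nonzero nonnegative polynomial has Gaussian mean zero. It is therefore a rational convex combination of finitely many rational points of that curve. Take the coordinates of $\xi$ to be $t$-wise independent with this finite law, using the polynomial construction of [11] for each prime factor of the common denominator of the probabilities.

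For $s\in\{q,r\}$ and $u=(a,z)$, define
$$
E_su=a+\frac{\langle\xi,z\rangle}{\sqrt{s-1}},\qquad\nu_s(u)=\|E_su\|_s,\qquad c_s=\frac{s-2}{2(s-1)}.
$$

**Lemma A.2.** *For a large enough constant $t$, there is a constant $c'>0$ such that, for $|u|=1$,*
$$
\nu_s(u)^2=1-c_s|z|^4+O(|z|^5),\qquad\nu_s(u)^2\le1-c'c_s|z|^4.
$$

*Proof.* For $s=2$ we have $\nu_2(u)=|u|$, so let $s>2$. Fix an even $t_0\ge\max(s,6)$ and take $t\ge t_0$. The function $|1+v|^s$ differs from its Taylor polynomial of degree four by at most a constant times $|v|^5+v^{t_0}$. So if $S$ has the first $t$ moments of $N(0,\sigma^2)$ and $\sigma$ is small, then
$$
\|1+S\|_s^2=1+(s-1)\sigma^2-\tfrac12(s-1)(s-2)\sigma^4+O(\sigma^5),
$$
with a constant depending only on $s$. By homogeneity this proves the first claim. It also proves the second for $|z|\le z_0$, where $z_0>0$ is independent of $d$ and $t$.

Next let $g$ be a standard Gaussian and $X_v=a+\sqrt v\,g$. For $v>0$, Gaussian integration by parts and the strict Jensen inequality give
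$$
\frac{d}{dv}\|X_v\|_s^2=(s-1)\frac{\mathbb E|X_v|^{s-2}}{\|X_v\|_s^{s-2}}<s-1.
$$
Hence $\|a+bg/\sqrt{s-1}\|_s<1$ on the compact set $a^2+b^2=1$, $|b|\ge z_0$. By the method of moments, any sequence of variables matching more and more moments of $g$ converges to $g$ in law, with uniformly integrable $s$th powers. The corresponding norms converge uniformly in $(a,b)$, since they are uniformly Lipschitz. For large $t$ this gives a uniform gap below $1$ for all the variables $\langle\xi,z\rangle/|z|$, which proves the second claim. ∎

**The operator.** Fix such a $t$ with $t>q+4$. Put $c_*=c_q+c_r>0$ and $b=6n/\sqrt{n-1}$. Define $\lambda=O(\kappa)$ by
$$
\frac{2(q-2)}{\sqrt{q-1}}\,\lambda=c_*b\kappa.
$$
The input space is $L^p$ on the sample space of $\xi$. The output space is $L^q$ on the same set, reweighted by the probability density $1+\lambda P(\xi)$. Let $\tilde\nu(u)$ be the norm of $E_qu$ in the output space. Set
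$$
u=(a(x),Zx)=E_r^*x=\Big(\mathbb E\,x,\ \frac{\mathbb E\,x\xi}{\sqrt{r-1}}\Big),\qquad Fx=E_qu.
$$
Then $F\mathbf 1=\mathbf 1$ and $\|Fx\|_q=\tilde\nu(u)$. Take
$$
e=4,\qquad\eta=\kappa^{1+2/q},\qquad\Psi(\zeta)=c_*\big(bP(\zeta)-|\zeta|^4\big).
$$

The expectation $\mathbb E\,P(\xi)\langle\xi,z\rangle^j$ is $0$ for $j\le2$ and $6P(z)$ for $j=3$. Hence, for $|u|=1$ and $a\ge0$,
$$
\tilde\nu(u)^2=\nu_q(u)^2+c_*b\kappa P(z)+O(\kappa|z|^4).\tag{8}
$$
For $|z|\le1/2$ this is Taylor expansion. For $|z|>1/2$ it holds because the density is $1+O(\kappa)$.

**Properties (a) and (b).** We may assume $u\ne0$. Write $\hat u=u/|u|=(\hat a,\hat z)$. Hölder's inequality gives $|u|^2=\langle x,E_ru\rangle\le\nu_r(u)$. Thus
$$
|u|\le\nu_r(\hat u)\le1,\qquad\|Fx\|_q=|u|\,\tilde\nu(\hat u)\le\nu_r(\hat u)\tilde\nu(\hat u).\tag{9}
$$
Lemma A.2, (8) and Young's inequality give $\tilde\nu(\hat u)^2\le1-\frac12c'c_q|\hat z|^4+O(\kappa^4)$. Since $|Zx|\le|\hat z|$, property (a) follows.

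Under the hypotheses of (b), the same bound forces $|u|=1-O(\kappa^4)$, so $\hat z=Zx+O(\kappa^5)$. Substituting Lemma A.2 and (8) into (9) proves (b).

**Property (d).** Write
$$
\sum_i\zeta_i^2=n\beta,\qquad\sum_{i<j}\zeta_{ij}^2=n\omega^2,\qquad\sum_i(\zeta_i^2-\beta)^2=n(n-1)\sigma,
$$
with $\omega\ge0$. Cauchy–Schwarz gives
$$
\Psi(\zeta)\le c_*n^2\Big(3\sqrt2\,\omega\sqrt{\beta^2-\sigma}-(\beta+\omega^2)^2\Big).
$$
On the positive quadrant, $3\sqrt2\,\omega\beta-(\beta+\omega^2)^2$ tends to $-\infty$ at infinity and is nonpositive on the boundary. Its only interior critical point is $(\beta,\omega)=(1,1/\sqrt2)$, a nondegenerate maximum. The resulting bound on $\Psi$ is attained at $\zeta_i=1$, $\zeta_{ij}=1/\sqrt{n-1}$. A near maximizer therefore has $\beta=1+o(1)$, $\omega=1/\sqrt2+o(1)$ and $\sigma=o(1)$. This proves (d).

**Property (c).** For $z=O(\kappa)$ put $v=(1,z)$. The function $E_rv$ is positive, and
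$$
x(z)=\Big(\frac{E_rv}{\nu_r(v)}\Big)^{r-1}=1+\sqrt{r-1}\,\langle\xi,z\rangle+O(\kappa^2)\tag{10}
$$
is a unit vector of $L^p$. Its image $u(z)=E_r^*x(z)$ satisfies $u(z)=v+O(\kappa^2)$ and $\langle u(z),v\rangle=\nu_r(v)$. Hence $|u(z)|\ge\nu_r(v/|v|)$. Lemma A.2 and (8) now give
$$
\|Fx(z)\|_q^2\ge1+\kappa^4\Psi(z/\kappa)-O(\kappa^5).
$$
Choosing $z/\kappa$ to maximize $\Psi$ proves (c).

**Property (G2).** Let $x_0$ be a unit maximizer with $a(x_0)\ge0$, and put $u_0=E_r^*x_0$. By Lemma A.1 and the proof of (b), $u_0=(1,0)+O(\kappa)$. Differentiating the formula for $\tilde\nu$ shows that $v_0=\nabla\tilde\nu(u_0)$ is also $(1,0)+O(\kappa)$. Every unit $x$ satisfies
$$
\langle x,E_rv_0\rangle\le\tilde\nu(E_r^*x)\le\Lambda,
$$
with equality at $x_0$. The equality case of Hölder's inequality gives $x_0=x(z)$ for some $z=O(\kappa)$. Since $Zx_0=z+O(\kappa^2)$, Lemma A.1 shows that $|z_i|/\kappa=1+o(1)$ for $i\le n$.

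For $\gamma\in\{\pm1\}^n$, define $z^\gamma$ by $z_i^\gamma=\gamma_iz_i$ and $z_{ij}^\gamma=\gamma_i\gamma_jz_{ij}$, and let $(a,z)^\gamma=(a,z^\gamma)$. This action preserves $P$ and the Gaussian measure. Expand
$$
\nu_r(1,z)^r,\qquad E_r^*\big((E_r(1,z))^{r-1}\big),\qquad\tilde\nu(1,z)^q
$$
to degree $t-3$ in $z$. Only moments of $\xi$ of order at most $t$ occur, so the three Taylor polynomials respect the action. The remainders are $O(\kappa^{t-2})$, because $\langle\xi,z\rangle=O(\kappa)$ pointwise. Consequently
$$
u(z^\gamma)=u_0^\gamma+O(\kappa^{t-2}),\qquad\|Fx(z^\gamma)\|_q=\Lambda-O(\kappa^{t-2}).
$$
The error is $o(\eta^q)$ since $t>q+4$.

Given $y$, choose $\gamma$ so that $z_i^\gamma$ has the sign of $y_i$ for every $i\le n$. Set
$$
x_\pm=x(z^{\pm\gamma}),\qquad y_i'=z_i^\gamma/\kappa,\qquad L\zeta=\kappa\sqrt{r-1}\sum_{i\le n}\zeta_i\xi_i.
$$
Then $JL=I_n$ and $\|y'-y\|_\infty=o(1)$. The vectors $z^\gamma$ and $z^{-\gamma}$ have opposite singleton coordinates and equal pair coordinates. By (10),
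$$
\tfrac12(x_+-x_-)=Ly'+O(\kappa^2).
$$
Finally $\kappa^2=o(\eta)$ because $q>2$. This proves (G2) and the proposition. ∎
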